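\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Safe Control from Monotone Hamilton-Jacobi Schemes:\\
The Limits of Local Differences in State-Constrained Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the last step of Hamilton-Jacobi (HJ) analysis for state-constrained zero-sum games: turning the computed value function into a controller.
The usual method evaluates finite differences near the current state.
For every monotone scheme, we prove that controllers of this type can be unsafe however fine the grid.
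Given $K$ and $m$, we construct $m+1$ three-dimensional games, each kept safe by a constant control.
Every deterministic sampled controller that has $m$ memory states, and sees the computed values only through their differences within $K$ cells, violates the constraint in one of these games once the horizon is long enough.
Faster sampling does not help.
For memoryless controllers, the worst-case safety margin is at least of order $1/K$, for $K$ up to order $h^{-1/2}$, where $h$ is the grid size.
This order is attained for schemes with Lipschitz output, such as Lax-Friedrichs.
In contrast, a controller that stores one moving grid node and reads one stencil per step needs only an explicit margin of order $\sqrt h$.
The upper bounds hold for bounded Lipschitz dynamics and Lipschitz costs and constraints, with either a maximum or a minimum cost over time.
\end{abstract}

\section{Introduction}

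In a state-constrained zero-sum game, player A is a controller that must respect a constraint at low cost, and player B is a disturbance that opposes it.
Hamilton-Jacobi (HJ) analysis treats such a game in three steps: characterize a value function by an HJ equation, solve the equation on a grid, and compute the control from the numerical gradient.

The first two steps are well understood.
HJ equations are known for reachability \cite{mitchell}, for reach-avoid games \cite{margellos,fisac}, and for constrained games with a fixed terminal time \cite{altarovici}.
Lee and Tomlin \cite{lee} treat the maximum and the minimum over time of a cost that includes a stage cost.
The exact meaning of the zero level set has recently been clarified in \cite{hirsch}.
Monotone schemes converge at the rate $\sqrt h$ in the grid size $h$ \cite{crandall}.

Safety of the actual system depends on the third step.
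In \cite[Sec.~V]{lee}, the control is obtained from the gradient at the present time and state, with no use of the past.
The example there notes that numerical errors may cause constraint violations, and recommends a small safety margin.
This raises a basic question: does the required margin tend to zero as the grid is refined, at least for a well-chosen way of processing the local differences?

Earlier work on this step is of two kinds.
On the negative side, a feedback that is exactly optimal from all initial positions need not exist \cite{subbotina}, and continuous feedback meets topological obstructions \cite{sontag}.
The first fact allows arbitrarily small losses, and the second does not apply to switching rules or hysteresis.
On the positive side, nearly optimal controllers are obtained from an exact value function by extremal shift towards a guide \cite{krasovskii}, or by aiming along the gradient of an inf-convolution \cite{garnysheva,clarke}.
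Related constructions exist for special grid operators \cite{tarasyev}, and for stochastic guides, with guarantees in expectation \cite{averboukh}.
Sample-and-hold feedback from a learned value function is examined numerically in \cite{braun}.
We know of no earlier lower bound on how much of a numerical solution a safe controller has to read.

This paper answers the question in the negative for all monotone schemes.
Numerical diffusion can erase, exactly and on a region many cells wide, the information that tells player A which way to go.
Player B can bring the state back to this region again and again.
Each visit costs player A an amount of order $h$, but there are of order $1/h$ visits.

\subsection{Contribution}
\begin{enumerate}
\item Theorem \ref{thm:lower} is the main result.
It concerns deterministic sampled controllers with finitely many memory states that see the numerical solution only through its differences within $K$ cells.
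For every monotone scheme, each such controller needs, in some game, a margin that is independent of the grid size and grows linearly with the horizon.
\item Theorem \ref{thm:guide} gives a controller with an explicit margin of order $\sqrt h$, for every monotone scheme and both classes of games in \cite{lee}, under Assumption \ref{ass}.
It stores one grid node and reads one stencil per step.
\item Theorem \ref{thm:memoryless} and Corollary \ref{cor:sharp} show that the optimal worst-case margin of memoryless $K$-cell controllers has order $1/K$, for schemes with Lipschitz output and $K$ up to order $h^{-1/2}$.
\end{enumerate}
The two controllers are discrete versions of the guide and inf-convolution methods of \cite{krasovskii,garnysheva,clarke}.
What is added is a worst-case guarantee that follows directly from monotonicity of the scheme and matches the lower bound.

\subsection{Organization}
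Section \ref{sec:setting} defines the games and the schemes.
Section \ref{sec:lower} states the lower bound, and Section \ref{sec:upper} gives the two controllers.
Section \ref{sec:example} contains a planar example, and Section \ref{sec:conclusion} lists open questions.
The longer proofs are in the Appendices.

\section{State-Constrained Games and Monotone Schemes}
\label{sec:setting}

\subsection{The two classes of games}
Consider $\dot{\mathrm x}=f(t,\mathrm x,\alpha,\beta)$ on $[0,T]$, with $\mathrm x(0)=x\in\R^n$ and measurable signals $\alpha(t)\in A$, $\beta(t)\in B$.
The cost at time $\tau$ is
\[
 \mathcal C(\tau)=\int_0^\tau L(t,\mathrm x(t),\alpha(t),\beta(t))\,dt+g(\tau,\mathrm x(\tau)).
\]
\begin{problem}\label{prob:1}
Player A minimizes $\max_{\tau\in[0,T]}\mathcal C(\tau)$ subject to $c(t,\mathrm x(t))\le0$ on $[0,T]$.
\end{problem}
\begin{problem}\label{prob:2}
Player A minimizes $\mathcal C(\tau)$, with $\tau\in[0,T]$ free, subject to $c(t,\mathrm x(t))\le0$ on $[0,\tau]$.
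\end{problem}
Let $\vartheta_i^+(x)$ be the upper value of Problem $i$, in which player B uses a non-anticipative strategy $\delta$ and a constraint violation costs $+\infty$.

Following \cite{altarovici,lee}, introduce the augmented state $y=(x,z)\in\R^d$, where $d=n+1$.
Its dynamics are $F=(f,-L)$, and we write $G(t,y)=g(t,x)-z$ and $c(t,y)=c(t,x)$.
Along a trajectory $\mathrm y$ starting at $y$, define
\begin{align*}
 J_1&=\max_{t\in[0,T]}\max\{c(t,\mathrm y(t)),G(t,\mathrm y(t))\},\\
 J_2&=\min_{\tau\in[0,T]}\max\Big\{\max_{t\in[0,\tau]}c(t,\mathrm y(t)),\,G(\tau,\mathrm y(\tau))\Big\},
\end{align*}
and let $V_i^+(y)=\sup_\delta\inf_\alpha J_i$.
The inequality $J_i\le0$ says that the trajectory satisfies the constraint of Problem $i$ at a cost of at most $z$.
The Hamiltonian is
\[
 H(t,y,p)=\min_{a\in A}\max_{b\in B}\,p\cdot F(t,y,a,b),
\]
which is $-\bar H^+$ in the notation of \cite{lee}.
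Throughout, $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{ass}
The sets $A$ and $B$ are compact, $F$ is continuous, and $|F|\le M$.
With respect to the distance $|t-t'|+|y-y'|$, the map $F(\cdot,\cdot,a,b)$ is $\ell$-Lipschitz for all $(a,b)$, and $c$ and $G$ are $\Lambda$-Lipschitz.
\end{assumption}

\subsection{Monotone schemes}
The grid is $h\Z^d$.
The time levels are $t_k=k\Delta$, where $\Delta=\lambda h$ and $t_N=T$.
A stencil is a finite set $\cN\subset\Z^d$, and $s=\max_{\nu\in\cN}|\nu|$ is its radius.
We denote by $\bar y$ a node nearest to the initial state $y$.

\begin{definition}\label{def:scheme}
A \emph{monotone scheme} consists of operators $S_k$ on grid functions such that, at every node $\eta$,
\begin{enumerate}
\item $S_k[u](\eta)$ is a nondecreasing function of the values $u(\eta+h\nu)$, $\nu\in\cN$;
\item if $u$ is affine with gradient $p$, then $S_k[u](\eta)=u(\eta)+\Delta H(t_{k+1},\eta,p)$.
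\end{enumerate}
\end{definition}
The definition covers upwind and Godunov schemes under their CFL conditions, and semi-Lagrangian schemes with multilinear interpolation.
It also covers the first-order Lax-Friedrichs scheme
\begin{equation}\label{eq:LF}
 S_k[u]=u+\Delta H(t_{k+1},\cdot,D^cu)+\frac{\Delta}{2}\sum_{i=1}^d\varkappa_i\,(D_i^+u-D_i^-u),
\end{equation}
where $D^c$ and $D^\pm$ are central and one-sided difference quotients, $\varkappa_i\ge\sup|F_i|$, and $\lambda\sum_i\varkappa_i\le1$.

As in Algorithms 1 and 2 of \cite{lee}, the numerical solution starts from $U_N=\max\{c,G\}(T,\cdot)$ and satisfies
\begin{equation}\label{eq:rec}
 U_k=\begin{cases}
 \max\{c,\,G,\,S_k[U_{k+1}]\}&\text{for Problem \ref{prob:1}},\\
 \max\{c,\,\min\{G,\,S_k[U_{k+1}]\}\}&\text{for Problem \ref{prob:2}},
 \end{cases}
\end{equation}
with $c$ and $G$ evaluated at $t_k$.
Theorems \ref{thm:lower}--\ref{thm:memoryless} use Definition \ref{def:scheme} only through the next lemma.

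\begin{lemma}\label{lem:sandwich}
For every grid function $u$, node $\eta$, and $p\in\R^d$,
\[
 \min_{\nu\in\cN}\{u(\eta+h\nu)-hp\cdot\nu\}
 \le S_k[u](\eta)-\Delta H(t_{k+1},\eta,p)
 \le\max_{\nu\in\cN}\{u(\eta+h\nu)-hp\cdot\nu\}.
\]
\end{lemma}
\noindent\textbf{Proof.} On the stencil, bound $u$ from below and from above by affine functions with gradient $p$, and apply Definition \ref{def:scheme}. \qed

\section{A Lower Bound for Local Controllers}
\label{sec:lower}

\subsection{Local controllers}
\begin{definition}\label{def:ctrl}
A \emph{$(K,m)$-controller} has a sampling period $T_s\in(0,1]$ and a memory with $m$ states.
At a sampling time $t$ and state $y$, it chooses a control, which is held for one period, and its next memory state.
Both are arbitrary deterministic functions of
\begin{enumerate}
\item the time $t$ and the present memory state;
\item the dynamics as seen from $y$, that is, the map $(t',w,a,b)\mapsto F(t',y+w,a,b)$;
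\item the position of $y$ within its grid cell;
\item all differences between the values $U_k(\eta)$ with $\|\eta-y\|_\infty\le Kh$ and $|t_k-t|\le K\Delta$, where nodes are labeled by $\eta-y$.
\end{enumerate}
These functions may depend on $h$ and $T$.
The controller is \emph{memoryless} if $m=1$.
\end{definition}

The gradient rule of \cite{lee}, with a fixed way of breaking ties, is a memoryless controller with small $K$.
This is so whether the gradient comes from central, one-sided, or WENO differences, with or without interpolation.
The class also contains rules that use higher derivatives, local look-ahead, or hysteresis among finitely many modes.
No continuity is assumed.

\subsection{The games}
Fix $\lambda>0$, a stencil $\cN\subset\Z^4$, and integers $K,m\ge1$.
Set
\[
 \hat K=K+(m+1)^2,\qquad \gamma=\frac{\kappa}{\hat K},\qquad v=\frac{(\sqrt2,\sqrt3)}{10\lambda},\qquad
 e_j=\Big(\cos\frac{j\pi}{m+1},\,\sin\frac{j\pi}{m+1}\Big),
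\]
for $j=0,\dots,m$.
The constant $\kappa$ is provided by Lemma \ref{lem:mask}.
Write $x=(x',x_3)$ and $b=(b',b_3)$, with $x',b'\in\R^2$.
The dynamics are
\begin{equation}\label{eq:dyn}
 \dot{\mathrm x}'=v+\gamma(a+b'),\qquad \dot{\mathrm x}_3=\gamma b_3,
\end{equation}
with the polytopes
\[
 A=\operatorname{conv}\{\pm e_0,\dots,\pm e_m\},\qquad
 B=\Big\{b:\ -1\le b_3\le1-\max_j|e_j\cdot b'|\Big\}.
\]
The dynamics are separated, so Isaacs' condition holds.
Let $\xi=x'-vt$ be the horizontal position in the moving frame, and call the set $\{\xi=0\}$ the \emph{axis}.
\emph{Game $j$} is Problem \ref{prob:1} with $L=g=0$ and
\begin{equation}\label{eq:cj}
 c_j(t,x)=x_3-\min\{|\xi|,\ |e_j\cdot\xi|+\gamma\}.
\end{equation}
The obstacle is the union of a cone, which is common to all the games, and a wedge, whose orientation depends on $j$.
Only safety is at stake, so we take $z$ large.
Once $\lambda$, $\cN$, $K$, and $m$ are fixed, the data do not depend on $h$ or $T$.

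The next lemma shows that the numerical solution near the axis contains no trace of $j$.

\begin{lemma}[Loss of local information]\label{lem:mask}
There are $\kappa\in(0,1/(40\lambda)]$ and $h_0\in(0,1]$, depending only on $\lambda$ and $\cN$, with $4h_0\le\kappa$ and the following property.
Let $h\le h_0/\hat K^2$ and $x\in\R^3$, and let $z$ be sufficiently large, depending on $x$ and $T$ but not on $h$.
Solve game $j$ by any monotone scheme.
Then, for all $k$ and all nodes $\eta$ within $K$ cells of a state reachable from $(x,z)$, with $\xi=(\eta_1,\eta_2)-vt_k$,
\begin{align}
 U_k(\eta)&\le\eta_3-|e_j\cdot\xi|,\label{eq:cert}\\
 U_k(\eta)&=\eta_3-|\xi|\qquad\text{if }|\xi|\le2\hat Kh.\label{eq:mask}
\end{align}
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{app:mask}.

\begin{theorem}[Local controllers are unsafe]\label{thm:lower}
In the setting of Lemma \ref{lem:mask}, the following statements hold.
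\begin{enumerate}
\item In each game, a constant control keeps $c_j(t,\mathrm x(t))\le x_3$ for all $t$ and $\beta$.
The numerical solution confirms this: $U_0(\bar y)\le x_3+h/2$.
\item For every $(K,m)$-controller, there are a game $j$ and a piecewise constant disturbance for which the closed loop satisfies
\begin{equation}\label{eq:main}
 \max_{t\in[0,T]}c_j(t,\mathrm x(t))\ \ge\ x_3-2|x'|+\frac{\kappa}{K+(m+1)^2}\Big(\frac{T}{(m+1)^5}-2\Big).
\end{equation}
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:lower}.

The right side of \eqref{eq:main} depends on neither $h$ nor $T_s$, and it tends to infinity with $T$.
Thus the constraint is eventually violated from every initial state, including states that the HJ computation correctly certifies as safe with a large margin.

\begin{remark}[Scope]\label{rem:scope}
Definition \ref{def:ctrl} gives the controller differences of $U_k$, and not its absolute level.
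A rule that changes its behavior across more and more narrow level bands uses the level as an unbounded counter, and our proof does not cover it.
Theorem \ref{thm:lower} also makes no claim about non-monotone solvers.
\end{remark}

\section{Controllers with a Guaranteed Margin}
\label{sec:upper}

This section applies to both problems under Assumption \ref{ass}.
For parameters $R>0$ and $\mu\ge\Lambda$, define
\[
 \varphi(w)=\sqrt{|w|^2+R^2},\qquad \mu_k=\mu(1+\ell\Delta)^{N-k},
\]
and the margin
\begin{equation}\label{eq:E}
 E(R)=\mu e^{\ell T}\Big[R+\frac{(M\lambda+s)^2\,Th}{2\lambda R}+\frac{\sqrt d}{2}h+(1+M)(1+\ell T)\lambda h\Big].
\end{equation}

\subsection{A controller that stores one node}
Algorithm \ref{alg} keeps a node $\eta_k$ and steers the state $y_k=\mathrm y(t_k)$ towards it.
The node moves by one stencil step at a time.
For \eqref{eq:LF}, each step reads $2d+1$ values, one more than a central difference.
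Theorem \ref{thm:lower} does not apply, because the node is not confined to a fixed number of cells around the state.

\begin{algorithm}[h]
\caption{Control from the numerical solution \eqref{eq:rec}}\label{alg}
\begin{algorithmic}[1]
\State $\eta_0\gets\bar y$
\For{$k=0,\dots,N-1$}
\State choose $a_k\in\arg\min_{a\in A}\max_{b\in B}\,(y_k-\eta_k)\cdot F(t_{k+1},y_k,a,b)$
\State apply $a_k$ on $[t_k,t_{k+1})$ and measure $y_{k+1}$
\State choose $\eta_{k+1}\in\arg\min_{\eta\in\eta_k+h\cN}\{U_{k+1}(\eta)+\mu_{k+1}\varphi(y_{k+1}-\eta)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Closed-loop guarantee]\label{thm:guide}
Suppose Assumption \ref{ass} holds, and solve Problem $i\in\{1,2\}$ by a monotone scheme.
For every initial state $y$ and every disturbance $\beta$, Algorithm \ref{alg} yields
\begin{equation}\label{eq:guarantee}
 J_i\ \le\ U_0(\bar y)+E(R)\ \le\ V_i^+(y)+2E(R).
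\end{equation}
For Problem \ref{prob:2}, one may stop at the first $t_k$ with $U_k(\eta_k)\ge G(t_k,\eta_k)$.
The choice $R=(M\lambda+s)\sqrt{Th/(2\lambda)}$ gives $E(R)=O(\sqrt h)$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:guide}.

\begin{corollary}[Explicit safety margin]\label{cor:margin}
In the setting of Theorem \ref{thm:guide}, if $U_0(\bar y)\le-E(R)$, then the closed loop satisfies the state constraint exactly, also between samples, at a cost of at most $z$.
This test succeeds whenever $z-2E(R)$ exceeds the upper value $\vartheta_i^+(x)$ for the tightened constraint $c+2E(R)\le0$.
\end{corollary}
\noindent\textbf{Proof.}
The first claim is $J_i\le0$.
Under the last hypothesis, every $\delta$ admits an $\alpha$ with $J_i\le-2E(R)$.
Hence $V_i^+(y)\le-2E(R)$, and \eqref{eq:guarantee} applies. \qed

\subsection{The optimal memoryless controller}
The stored node can be replaced by a search.
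At time $t_k$, choose
\begin{equation}\label{eq:search}
 \eta_k\in\arg\min\{U_k(\eta)+\mu_k\varphi(y_k-\eta):\ \eta\in h\Z^d,\ \|\eta-y_k\|_\infty\le Kh\},
\end{equation}
and apply lines 3 and 4 of Algorithm \ref{alg}.
With ties broken lexicographically and $\Delta\le1$, this is a $(K,1)$-controller.

\begin{theorem}[Memoryless guarantee]\label{thm:memoryless}
In the setting of Theorem \ref{thm:guide}, suppose that every $U_k$ is $\Lambda_*$-Lipschitz on the grid.
Let $K\ge3\sqrt d$, $R=Kh/4$, and $\mu=\max\{\Lambda,2\Lambda_*\}$.
Then the controller \eqref{eq:search} satisfies \eqref{eq:guarantee}, and $E(R)=O(Kh+1/K)$.
For the scheme \eqref{eq:LF}, one may take $\Lambda_*=\Lambda e^{\sqrt d\,\ell T}$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:memoryless}.

To compare the two bounds, fix $n=3$, $\lambda=1/4$, $T>64$, and a stencil.
Consider all instances of Problem \ref{prob:1} that satisfy Assumption \ref{ass} with $M=\ell=1$ and $\Lambda=2$.
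Suppose that they are solved by monotone schemes with a Lipschitz bound $\Lambda_*$ independent of the instance and of $h$, for example \eqref{eq:LF} with $\varkappa_i=1$.
The best margin available to a memoryless controller is
\[
 E^*(K,h)=\inf_{(K,1)\text{-controllers}}\ \ \sup_{\text{instances},\,y,\,\beta}\ \big(J_1-U_0(\bar y)\big).
\]

\begin{corollary}[Sharp order of the margin]\label{cor:sharp}
There are $C_1,C_2,C_3>0$, independent of $K$ and $h$, such that
\[
 \frac{C_1}{K}\le E^*(K,h)\le\frac{C_2}{K}\qquad\text{for }6\le K\le\frac{C_3}{\sqrt h}.
\]
\end{corollary}
\noindent\textbf{Proof.}
Take $C_3=\sqrt{h_0}/2$.
The upper bound follows from Theorem \ref{thm:memoryless}, since $Kh\le C_3^2/K$.
For $m=1$, the games \eqref{eq:dyn}--\eqref{eq:cj} have speed at most $|v|+4\gamma\le1$ and belong to the class.
Also $h\le h_0/(K+4)^2$.
At $x=0$, \eqref{eq:cert} gives $U_0(\bar y)\le0$, and \eqref{eq:main} gives $J_1\ge\kappa(T/32-2)/(K+4)$. \qed

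In particular, to guarantee a margin of order $\sqrt h$, a memoryless controller in this class must read differences over a radius of order $h^{-1/2}$ cells.

\section{Example}
\label{sec:example}

For the centered gradient rule, failure can be seen by hand in the plane.
The example is a game version of the familiar indecision in front of an obstacle \cite{sontag}.
Unlike Theorem \ref{thm:lower}, it also applies to high-order solvers.

A boat follows $\dot{\mathrm x}=a+b$, where $|a|\le1$.
The current $b$ lies in the triangle with vertices $(0,\frac54)$ and $(\pm2,-\frac14)$.
The boat must avoid a wedge, so that $c(x)=x_2-\frac34|x_1|\le0$.
Take Problem \ref{prob:1} with $L=g=0$ and $z$ large.
Under the constant control $(\pm\frac35,-\frac45)$, the quantity $\mathrm x_2\mp\frac34\mathrm x_1$ never increases.
Hence $V_1^+=c$, and every feasible state is safe forever.

Consider any finite-stencil solver that commutes with grid translations, with the addition of constants, and with the reflection $x_1\mapsto-x_1$.
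Lax-Friedrichs with WENO differences, as in \cite{lee}, is of this kind.
On the region of interest, it returns $U_k=x_2+u_k(x_1)$ with $u_k$ even.
On the line $x_1=0$, the mean of the left and right gradients is therefore $(0,1)$, and the gradient rule selects $a=(0,-1)$.

Player B first uses $b_2=-\frac14$ and $b_1=w-a_1$, with a suitable constant $|w|\le1$.
This places the boat on the line $x_1=0$ at a sampling time $t_*\le|x_1|+T_s$, while $\dot{\mathrm x}_2\ge-\frac54$.
From then on, $b=(0,\frac54)$ gives $\dot{\mathrm x}=(0,\frac14)$.
Thus, for $T\ge t_*$,
\[
 c(\mathrm x(T))\ \ge\ x_2+\frac T4-\frac32\,(|x_1|+T_s).
\]
For a long enough horizon, the boat enters the wedge from every initial state and for every grid size.

For a monotone scheme, Lemma \ref{lem:sandwich} gives $U_k=c$, because $c$ is the minimum of two affine functions whose gradients satisfy $H=0$.
Algorithm \ref{alg} then keeps $c(\mathrm x(t))\le c(x)+O(\sqrt h)$.
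In this example, the local differences still reveal the two safe directions.
In the games of Section \ref{sec:lower}, they do not.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Convergence of a monotone HJ scheme does not make the resulting controller safe.
If the controller has boundedly many memory states and reads only differences in a bounded number of cells, its worst-case loss does not vanish with the grid size.
Without memory, the optimal loss has order $1/K$ under the conditions of Corollary \ref{cor:sharp}.
Storing one moving node removes the obstruction and gives an explicit margin for both classes of games.

Three questions remain open.
We have not determined the sharp dependence of \eqref{eq:main} on $m$.
We do not know whether a bounded window suffices when the controller may use the absolute level or an unbounded memory.
Finally, it would be useful to have counterparts of Theorems \ref{thm:lower} and \ref{thm:guide} for non-monotone solvers.

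\appendices

\section{Proof of Lemma \ref{lem:mask}}
\label{app:mask}

We construct a supersolution of the scheme that coincides with the cone near the axis.

\medskip\noindent(i) \emph{The stencil.}
Let $\Omega=\{(\nu_1,\nu_2)-\lambda v:\nu\in\cN\}$, so that $|\omega|\le s+1$ on $\Omega$.
Since $1,\sqrt2,\sqrt3$ are rationally independent, $\lambda v$ lies on no line through two points of $\Z^2$.
Hence $0\notin\Omega$, and no two distinct elements of $\Omega$ are parallel.

Given a unit vector $e\in\R^2$, at most one $\omega_0\in\Omega$ is orthogonal to $e$.
Let $q$ be a small positive multiple of $\omega_0$ if it exists, and $q=0$ otherwise.
Then $\max_{\omega\in\Omega}[-(e\cdot\omega)^2-q\cdot\omega]<0$.
The minimum of this expression over $|q|\le1$ is continuous in $e$, so it is at most some $-\theta<0$ on the unit circle.
Fix $\epsilon\in(0,\frac12)$ with $2\epsilon(s+1)^2\le\theta/2$.
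For every unit vector $e$, there is then a $q$ with $|q|\le1$ and
\begin{equation}\label{eq:stencil}
 -(e\cdot\omega)^2+2\epsilon|\omega|^2\le q\cdot\omega-\theta/2\qquad\text{for all }\omega\in\Omega.
\end{equation}

\noindent(ii) \emph{A barrier.}
In this step, use orthonormal coordinates $(\xi_1,\xi_2)$ with $\xi_1=e_j\cdot\xi$.
Choose $r_0\in(0,\frac12)$ with $r_0^\epsilon\le\epsilon/64$.
Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\min\{1,(r_0/r)^\epsilon\}$.
Then $\chi(1)\le2r_0^\epsilon\le\epsilon/32$.
Set
\begin{align*}
 \Psi_1(\xi)&=-|\xi_1| &&\text{on }\R^2,\\
 \Psi_2(\xi)&=-\frac14\Big(\xi_1^2+\frac{\epsilon\,\xi_2^2}{1+\xi_2^2}\Big) &&\text{on }\{|\xi_1|\le1\},\\
 \Psi_3(\xi)&=-\chi(|\xi|) &&\text{on }\{|\xi|\le1\}.
\end{align*}
Let $\Psi(\xi)$ be the minimum of those functions that are defined at $\xi$.
Each is at least $-|\xi|$ and at least $-|\xi_1|-1$.
Therefore
\begin{equation}\label{eq:psi}
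 -\min\{|\xi|,|\xi_1|+1\}\le\Psi(\xi)\le-|\xi_1|,\qquad
 \Psi(\xi)=-|\xi|\quad\text{for }|\xi|\le r_0.
\end{equation}

We claim that there is $w_0>0$, depending only on $\epsilon$ and $r_0$, such that one of the following holds at each $\xi$.
\begin{itemize}
\item[(a)] For $p=e_j$ or $p=-e_j$, we have $\Psi(\xi+w)\le\Psi(\xi)+p\cdot w$ for all $w$.
\item[(b)] There are $|p_0|\le1$, a unit vector $e$, and $\sigma\in[r_0^\epsilon,1/r_0]$ such that
\[
 \Psi(\xi+w)\le\Psi(\xi)+p_0\cdot w+\sigma\big[-(e\cdot w)^2+2\epsilon|w|^2\big]\qquad\text{for }|w|\le w_0.
\]
\end{itemize}
For $\frac12\le|\xi|\le1$, we have $\Psi_2\le-\epsilon|\xi|^2/8\le-\epsilon/32\le\Psi_3$.
For $\frac12\le|\xi_1|\le1$, we have $\Psi_1\le-\frac12\le\Psi_2$.
So the minimum at $\xi$ is attained by $\Psi_1$, or by $\Psi_2$ with $|\xi_1|\le\frac12$, or by $\Psi_3$ with $|\xi|\le\frac12$.
That function is defined, and bounds $\Psi$ from above, on the ball of radius $\frac12$ around $\xi$.
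It suffices to prove the claim for that function, with $w_0\le r_0/4$.

For $\Psi_1$, (a) holds.
For $\Psi_2$, the Hessian is at most $\operatorname{diag}(-\frac12,\frac\epsilon8)$, so (b) holds with $p_0=D\Psi_2(\xi)$, $e=e_j$, and $\sigma=\frac14$.

For $\Psi_3$, write $\xi=r\,e_r$ with $r=|\xi|$ and $|e_r|=1$, and let $e$ be a unit vector orthogonal to $e_r$.
First suppose that $r\le r_0/2$, and put $\xi^*=\xi+w$.
Then $|\xi^*|\le r_0$ and
\[
 (e\cdot w)^2=(|\xi^*|-e_r\cdot\xi^*)(|\xi^*|+e_r\cdot\xi^*)\le2r_0\,(|\xi^*|-r-e_r\cdot w).
\]
This gives (b) with $p_0=-e_r$ and $\sigma=1/(2r_0)$.

Now suppose that $r_0/2\le r\le\frac12$.
Away from the origin, $\Psi_3$ has a locally Lipschitz gradient.
Since $-\chi''\le\epsilon\chi'/r$, its Hessian off the circle $r=r_0$ is at most $(\chi'(r)/r)(\epsilon I-ee^\top)$.
This matrix field is uniformly continuous on the annulus $r_0/4\le r\le1$, where $\chi'(r)/r\ge r_0^\epsilon$.
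For small enough $w_0$, the Hessian within distance $w_0$ of $\xi$ is therefore at most $(\chi'(r)/r)(2\epsilon I-ee^\top)$, with $r$ and $e$ taken at $\xi$.
Taylor's formula gives (b) with $p_0=D\Psi_3(\xi)$ and $\sigma=\chi'(r)/(2r)$.
The claim is proved.

\medskip\noindent(iii) \emph{The scaled barrier is a supersolution.}
Set
\[
 C=\max\Big\{\frac2{r_0},\frac{s+1}{w_0}\Big\},\qquad
 \kappa=\min\Big\{\frac{r_0^\epsilon\theta}{14\lambda C},\frac1{40\lambda},1\Big\},\qquad
 h_0=\frac\kappa C,\qquad \rho=C\hat Kh.
\]
Then $4h_0\le\kappa$, $\rho\le\gamma$, and $r_0\rho\ge2\hat Kh$.
Define
\[
 W_k(\eta)=\eta_3+\rho\,\Psi(\xi/\rho),\qquad \xi=(\eta_1,\eta_2)-vt_k.
\]
For $\nu\in\cN$ and $\omega=(\nu_1,\nu_2)-\lambda v$,
\[
 W_{k+1}(\eta+h\nu)=\eta_3+h\nu_3+\rho\,\Psi\Big(\frac\xi\rho+\frac{\omega}{C\hat K}\Big).
\]
Apply the claim at $\xi/\rho$.
It gives $p\in\R^2$ and $\Theta\ge0$ such that
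\begin{equation}\label{eq:affine}
 W_{k+1}(\eta+h\nu)\le W_k(\eta)+h\nu_3+hp\cdot\omega-h\Theta\qquad\text{for all }\nu\in\cN.
\end{equation}
In case (a), $p=\pm e_j$ and $\Theta=0$.
In case (b), \eqref{eq:stencil} allows $p=p_0+\sigma q/(C\hat K)$ and $\Theta=\sigma\theta/(2C\hat K)$, so that $|p|\le2$ and $\Theta\ge7\lambda\gamma$.

At the gradient $(p,1,0)\in\R^4$, the Hamiltonian equals $p\cdot v+\gamma H_0(p)$, where
\[
 H_0(p)=\min_{a\in A}p\cdot a+\max_{b\in B}(p\cdot b'+b_3).
\]
We have $H_0(\pm e_j)=-1+1=0$.
Since $0\in A$ and $|b'|\le2/\cos\frac{\pi}{2(m+1)}\le2\sqrt2$ on $B$, we also have $H_0(p)\le7$ for $|p|\le2$.
Lemma \ref{lem:sandwich} and \eqref{eq:affine} now give, in both cases,
\begin{equation}\label{eq:super}
 S_k[W_{k+1}](\eta)\le W_k(\eta)-h\Theta+\lambda h\gamma H_0(p)\le W_k(\eta).
\end{equation}

\noindent(iv) \emph{Comparison.}
The nodes in the statement, together with all nodes that influence them through \eqref{eq:rec}, lie within a distance of $(x,z)$ that is bounded independently of $h$ and $z$.
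For large $z$, we therefore have $G\le c_j$ at all of them.
By \eqref{eq:psi} and $\rho\le\gamma$, we have $c_j(t_k,\cdot)\le W_k$.
Backward induction with \eqref{eq:super} and monotonicity gives
\[
 \eta_3-|\xi|\le c_j(t_k,\eta)\le U_k(\eta)\le W_k(\eta).
\]
Both \eqref{eq:cert} and \eqref{eq:mask} now follow from \eqref{eq:psi}. \qed

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\noindent(i) \emph{Safety.}
In game $j$, choose the constant control $a=\pm e_j$ with $a\cdot x'\ge0$.
Then
\[
 \frac{d}{dt}(\mathrm x_3-a\cdot\xi)=\gamma(b_3-1-a\cdot b')\le0.
\]
Hence $c_j\le\mathrm x_3-a\cdot\xi\le x_3$.
The bound on $U_0(\bar y)$ follows from \eqref{eq:cert}.

\medskip\noindent(ii) \emph{Setup.}
Fix a $(K,m)$-controller.
We construct $m+1$ plays in parallel, one in each game.
In each sampling period, called a step, we choose a constant $b$ after the controller has chosen $a$.
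The controller is deterministic, so the resulting signal reproduces the play when it is applied in open loop in its own game.
Put
\[
 \zeta=1-\cos\frac\pi{m+1},\qquad u=\gamma T_s,\qquad n_0=\Big\lceil\frac{4h}{\zeta u}\Big\rceil,\qquad D=n_0u.
\]
Then $|e_i\cdot e_j|\le1-\zeta$ for $i\ne j$.
Since $u\le\gamma$ and $4h\le\gamma$,
\begin{equation}\label{eq:sizes}
 \frac4{(m+1)^2}\le\zeta\le1,\qquad 4h\le\zeta D\le2\gamma.
\end{equation}

Player B can always \emph{steer}.
For $|w|\le1$ and $-1\le b_3\le-|w|$, the vector $b=(w-a,b_3)$ lies in $B$ and gives $\dot\xi=\gamma w$.
The choice $w=0$, $b_3=0$ \emph{holds} $(\xi,\mathrm x_3)$ fixed.

First, steer every play to the axis in $i_0=\lceil|x'|/u\rceil$ steps, using a constant $w$ and $b_3=-|w|$.
All plays arrive at the height $\bar x_3=x_3-|x'|$.
If the horizon ends earlier, then $\gamma T\le|x'|+\gamma$, and \eqref{eq:main} already holds at $t=0$ because $c_j(0,x)\ge x_3-|x'|$.
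Otherwise, we track
\[
 \Sigma=\sum_{j=0}^m\big(\mathrm x_3^j-|e_j\cdot\xi^j|\big),
\]
where superscripts label the plays.
On arrival, $\Sigma=(m+1)\bar x_3$.

\medskip\noindent(iii) \emph{One round.}
A round starts with every play on the axis, at a height in $\bar x_3+h\Z$.
There are $m+1$ plays and $m$ memory states, so two plays $j_1\ne j_2$ have the same memory state.
Hold all other plays throughout the round.
The two selected plays go through four phases.

\emph{Phase 1.}
Use $b=(0,0,1)$ for $n_0$ steps.
At the start of each of these steps, $|\xi|<4h/\zeta\le(m+1)^2h$.
At every node and time level that the controller reads, therefore,
\[
 |\xi|\le(m+1)^2h+\sqrt2Kh+\lambda|v|Kh\le2\hat Kh.
\]
By \eqref{eq:mask} and induction on the steps, the controller receives identical inputs in the two plays.
It returns the same controls and the same memory states.
Both plays thus rise by $D$ and end at the same point $\xi$, with $\xi/D\in A$.
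Checking the vertices of $A$ gives
\[
 |e_{j_1}\cdot\xi|+|e_{j_2}\cdot\xi|\le(2-\zeta)D.
\]
So $\Sigma$ increases by at least $\zeta D$.
It never decreases during this phase.

\emph{Phase 2.}
In play $j\in\{j_1,j_2\}$, steer for $n_0$ steps with $w=-(e_j\cdot\xi)e_j/D$ and $b_3=-|w|$, where $\xi$ is the end point of Phase 1.
The height and $|e_j\cdot\xi^j|$ fall at the same rate, so $\Sigma$ is constant.
At the end, $e_j\cdot\xi^j=0$ and $|\xi^j|\le D$.

\emph{Phase 3.}
We return play $j$ to the axis along the line $e_j\cdot\xi=0$.
At each step, decompose the control as $a=a_\parallel e_j+a_\perp e_j^\perp$.
Write $a$ as a convex combination of the vertices of $A$, and let $\varpi$ be the total weight of the vertices other than $\pm e_j$.
Then
\[
 |a_\parallel|\le1-\varpi\zeta,\qquad |a_\perp|\le\varpi.
\]
\begin{itemize}
\item If $\varpi\le\zeta/2$, use $b_3=0$ and $b'=-a_\parallel e_j+(w_\perp-a_\perp)e_j^\perp$, with $|w_\perp|\le\zeta/2$.
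This is admissible, because $|e_j\cdot b'|\le1$ and $|e_i\cdot b'|\le(1-\zeta)+\zeta$ for $i\ne j$.
Choose $w_\perp$ so that $|\xi^j|$ decreases by $\min\{|\xi^j|,\zeta u/2\}$.
Such a step leaves $\Sigma$ unchanged.
\item If $\varpi>\zeta/2$, use $b'=-a_\parallel e_j$ and $b_3=\varpi\zeta$, which is admissible.
Then $\Sigma$ increases by $\varpi\zeta u\ge\zeta^2u/2$, and $|\xi^j|$ increases by at most $\varpi u$.
\end{itemize}
Once a play is on the axis, hold it until the other arrives.

Let $\Gamma\ge0$ be the increase of $\Sigma$ so far in this phase.
In either play, there have been at most $2\Gamma/(\zeta^2u)$ steps of the second kind.
They have added at most $\Gamma/\zeta$ to $|\xi^j|$.
Hence there have been at most $1+2(D+\Gamma/\zeta)/(\zeta u)$ steps of the first kind.
Whether or not the phase is complete, its length so far is at most
\[
 1+\frac{2n_0}\zeta+\frac{4\Gamma}{\zeta^2u}.
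\]

\emph{Phase 4.}
Steer for $n_0$ steps with $w=0$, lowering each of the two plays by less than $h$ to a height in $\bar x_3+h\Z$.
This is possible since $D\ge h$.
By \eqref{eq:sizes}, $\Sigma$ decreases by less than $2h\le\zeta D/2$.
The next round can now start.

\medskip\noindent(iv) \emph{Accounting.}
Suppose that $i$ steps of a round have elapsed, with $\Gamma=0$ before Phase 3.
The bounds above give
\[
 i\le\frac{6n_0}\zeta+\frac{4\Gamma}{\zeta^2u},\qquad\text{that is,}\qquad
 \frac{\zeta^2u}{12}\,i\le\frac{\zeta D}2+\frac\Gamma3.
\]
A complete round increases $\Sigma$ by at least $\zeta D/2+\Gamma$, hence by at least $\zeta^2u/12$ per step.
An incomplete round of $i$ steps increases it by at least $\Gamma$, hence by at least $\zeta^2ui/12-\zeta D/2$.

Let $I=\lfloor T/T_s\rfloor$.
Then $u(I-i_0)\ge\gamma T-|x'|-2\gamma$.
At time $IT_s$, \eqref{eq:sizes} gives
\begin{align*}
 \frac\Sigma{m+1}
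 &\ge x_3-|x'|+\frac{\zeta^2(\gamma T-|x'|-2\gamma)}{12(m+1)}-\frac{\gamma}{m+1}\\
 &\ge x_3-2|x'|+\frac{\gamma T}{(m+1)^5}-\gamma.
\end{align*}
Some term of $\Sigma$ is at least this average.
Since $c_j\ge\mathrm x_3^j-|e_j\cdot\xi^j|-\gamma$, the corresponding play satisfies \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:guide}}
\label{app:guide}

\noindent(i) \emph{One step.}
We use $|w|\le\varphi(w)\le R+|w|$, $|D\varphi|\le1$, and $D^2\varphi\le I/R$.
Define
\[
 Q_k=U_k(\eta_k)+\mu_k\varphi(y_k-\eta_k),\qquad
 \varepsilon=\mu_0\Big[\ell(1+M)\Delta^2+\frac{(M\Delta+sh)^2}{2R}\Big].
\]
Put $w=y_k-\eta_k$ and $p=\mu_{k+1}D\varphi(w)$, a positive multiple of $w$.
By Lemma \ref{lem:sandwich}, some $\eta'\in\eta_k+h\cN$ satisfies
\begin{equation}\label{eq:s1}
 U_{k+1}(\eta')-p\cdot(\eta'-\eta_k)\le S_k[U_{k+1}](\eta_k)-\Delta H(t_{k+1},\eta_k,p).
\end{equation}
The choice of $a_k$ and Assumption \ref{ass} give, for every $\beta$,
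\begin{equation}\label{eq:s2}
 p\cdot(y_{k+1}-y_k)\le\Delta H(t_{k+1},\eta_k,p)+\mu_{k+1}\ell\Delta\big(|w|+(1+M)\Delta\big).
\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:s3}
 \mu_{k+1}\varphi(y_{k+1}-\eta')\le\mu_{k+1}\varphi(w)+p\cdot(y_{k+1}-y_k)-p\cdot(\eta'-\eta_k)+\mu_{k+1}\frac{(M\Delta+sh)^2}{2R}.
\end{equation}
Add \eqref{eq:s1}--\eqref{eq:s3}, and use $\mu_k=(1+\ell\Delta)\mu_{k+1}$ and the minimality of $\eta_{k+1}$.
This gives
\begin{equation}\label{eq:step}
 Q_{k+1}\le S_k[U_{k+1}](\eta_k)+\mu_k\varphi(w)+\varepsilon.
\end{equation}
Thus $Q_{k+1}\le Q_k+\varepsilon$ whenever $U_k(\eta_k)\ge S_k[U_{k+1}](\eta_k)$.

\medskip\noindent(ii) \emph{The first inequality in \eqref{eq:guarantee}.}
Since $\mu_k\ge\Lambda$ and $U_k\ge c$, we have $c(t_k,y_k)\le Q_k$.
Likewise, $G(t_k,y_k)\le Q_k$ whenever $U_k(\eta_k)\ge G(t_k,\eta_k)$.
Between samples, $c$ and $G$ change by at most $\Lambda(1+M)\Delta$.

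For Problem \ref{prob:1}, $U_k\ge G$ for all $k$, and $U_k\ge S_k[U_{k+1}]$ for $k<N$.
For Problem \ref{prob:2}, let $k^*\le N$ be the first index with $U_k(\eta_k)\ge G(t_k,\eta_k)$, and take $\tau=t_{k^*}$.
For $k<k^*$, \eqref{eq:rec} implies $U_k(\eta_k)\ge S_k[U_{k+1}](\eta_k)$.
In both cases,
\[
 J_i\le Q_0+N\varepsilon+\Lambda(1+M)\Delta\le U_0(\bar y)+E(R),
\]
because $\varphi(y-\bar y)\le R+\sqrt d\,h/2$ and $\mu_0\le\mu e^{\ell T}$.

\medskip\noindent(iii) \emph{The second inequality in \eqref{eq:guarantee}.}
Let player B keep a node of its own, starting at $\eta_0=\bar y$.
On $[t_k,t_{k+1})$, it sets $p=-\mu_{k+1}D\varphi(y_k-\eta_k)$ and answers $\alpha(t)$ with a Borel selection from $\arg\max_b p\cdot F(t_{k+1},y_k,\alpha(t),b)$.
It then chooses $\eta_{k+1}\in\eta_k+h\cN$ to maximize $U_{k+1}(\eta)-\mu_{k+1}\varphi(y_{k+1}-\eta)$.
This strategy is non-anticipative.

Put $P_k=U_k(\eta_k)-\mu_k\varphi(y_k-\eta_k)$.
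The selected $b$ satisfies $p\cdot F(t_{k+1},y_k,\alpha(t),b)\ge H(t_{k+1},y_k,p)$.
Repeat (i) with the upper bound of Lemma \ref{lem:sandwich} and with $-\varphi$ in place of $\varphi$.
This gives $P_{k+1}\ge P_k-\varepsilon$ whenever $U_k(\eta_k)\le S_k[U_{k+1}](\eta_k)$.

For Problem \ref{prob:1}, let $k^*$ be the first index with $U_k(\eta_k)=\max\{c,G\}(t_k,\eta_k)$.
At earlier indices, $U_k(\eta_k)=S_k[U_{k+1}](\eta_k)$.
Hence $J_1\ge P_{k^*}\ge P_0-N\varepsilon$.

For Problem \ref{prob:2}, let $k^*$ be the first index with $k=N$ or $U_k(\eta_k)=c(t_k,\eta_k)$.
At earlier indices, $U_k(\eta_k)$ is at most both $G(t_k,\eta_k)$ and $S_k[U_{k+1}](\eta_k)$.
So $P_k\ge P_0-N\varepsilon$ for $k\le k^*$.
If $\tau\in[t_k,t_{k+1})$ with $k<k^*$, then $G(\tau,\mathrm y(\tau))\ge P_k-\Lambda(1+M)\Delta$.
If $\tau\ge t_{k^*}$, then the expression minimized in $J_2$ is at least $P_{k^*}$.

In both cases, for every $\alpha$,
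\[
 J_i\ge P_0-N\varepsilon-\Lambda(1+M)\Delta\ge U_0(\bar y)-E(R).
\]
Therefore $U_0(\bar y)\le V_i^+(y)+E(R)$. \qed

\section{Proof of Theorem \ref{thm:memoryless}}
\label{app:memoryless}

\noindent(i) \emph{The search is global.}
Let $r=\sqrt d\,h/2$, and let $\eta^\circ$ be a node nearest to $y_k$.
Suppose that the objective in \eqref{eq:search} is no larger at a node $\eta$ than at $\eta^\circ$.
With $w=y_k-\eta$,
\[
 \mu_k|w|\le\mu_k(R+r)+\Lambda_*(|w|+r).
\]
Since $\mu_k\ge2\Lambda_*$, we get $|w|\le2R+3r\le Kh$.
So $\eta_k$ minimizes the objective over the whole grid.
In particular, $Q_0$ is at most the objective at $\bar y$, and $Q_{k+1}$ is at most the objective at the node $\eta'$ of \eqref{eq:s1}.
Thus \eqref{eq:step} holds, and the rest of Appendix \ref{app:guide} applies unchanged.
Substituting $R=Kh/4$ in \eqref{eq:E} gives the stated order.

\medskip\noindent(ii) \emph{The Lipschitz bound for \eqref{eq:LF}.}
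Let $u$ be $\Lambda'$-Lipschitz, and let $w\in h\Z^d$.
Then $u(\cdot+w)\le u+\Lambda'|w|$ and $|D^cu|\le\sqrt d\,\Lambda'$.
The scheme is monotone and commutes with constants.
It depends on the node only through $H$, which is $\ell|p|$-Lipschitz in $y$.
Hence
\[
 S_k[u](\eta+w)\le S_k[u](\eta)+(1+\sqrt d\,\ell\Delta)\Lambda'|w|.
\]
Taking maxima and minima with $c$ and $G$ preserves any Lipschitz bound that is at least $\Lambda$.
Backward induction gives $\Lambda_*\le\Lambda(1+\sqrt d\,\ell\Delta)^N\le\Lambda e^{\sqrt d\,\ell T}$. \qed

\end{document}
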